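\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\QP}{Q^{\mathrm{PPTp}}}
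\newcommand{\EN}{\overline E_N}

\begin{document}
\title{An exact formula for the potential PPT-assisted quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Duan introduced a semidefinite programming (SDP) bound $Q_\Gamma$ and stated that no channel $\cN$ can raise the quantum capacity of another channel by more than $Q_\Gamma(\cN)$ when positive partial transpose preserving (PPTp) codes are allowed. We determine the optimal constant in this inequality for every finite-dimensional channel. It equals the regularized smoothed logarithmic negativity of the channel output, maximized over the input to a single use. This constant is strictly smaller than $Q_\Gamma$ for some channels. For others it exceeds $Q_\Gamma$ by an arbitrarily large amount, so the inequality with $Q_\Gamma$ is false in general. It follows that neither the PPTp assisted quantum capacity nor the PPT distillable entanglement is additive. The helper channels that approach the constant are built from a protocol for non-local quantum measurement. We also give an SDP upper bound on the constant and evaluate several examples.
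\end{abstract}

\section{Introduction}
How much quantum information a noisy channel carries depends on what is used next to it: two channels of zero quantum capacity can have positive capacity together \cite{SY}. Winter and Yang \cite{WY} therefore proposed to measure a channel by its \emph{potential capacity}, the largest increase in capacity that it can bring to any other channel. This is an optimization over helper channels of unbounded dimension, and its value is known only in special cases.

For PPTp codes the optimal fidelity is an SDP \cite{Rains,LM}. In this setting Wang and Duan introduced the quantity $Q_\Gamma$. Their main theorem \cite[Theorem 5]{WD} states that
\begin{equation}\label{eq:WD}
\QP(\cM\ox\cN)\le \QP(\cM)+Q_\Gamma(\cN)
\end{equation}
for all channels $\cM$ and $\cN$. Thus $Q_\Gamma$ would bound the quantum capacity $Q$, the assisted capacity $\QP$, and the potential capacity $\QP_p$.

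The first two of these bounds have been studied closely. The quantity $Q_\Gamma$ is the max-Rains information and is a strong converse rate \cite{WFD}, even for adaptive protocols \cite{BW}. The Rains information \cite{TWW} and its geometric R\'enyi variants \cite{FF} are tighter. Recently Lami \cite{Lami} gave a regularized formula for the PPT distillable entanglement and showed that it can lie strictly below the regularized Rains bound. Barber and Pirandola \cite{BP} found such a gap for the depolarizing channel. These results do not address the best constant in \eqref{eq:WD}. The valid upper bounds on it that we know of are the partial transposition bound $Q_\Theta$ \cite{HW} and the entanglement cost of the channel \cite{BBCW}.

We begin with notation and some elementary facts. All spaces are finite dimensional and logarithms are binary. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\mathsf f(\xi,\rho)=\|\sqrt\xi\sqrt\rho\|_1$. The map $T_B$ transposes all systems held by Bob, and $\kket X=\sum_{ab}X_{ab}\ket a\ket b$. A channel $\cN:\cL(A')\to\cL(B)$ has Choi matrix $J_{AB}=(\mathrm{id}\ox\cN)(\kket\I\bbra\I)$. For a state $\sigma$ on $A$ put
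$$\cN_\sigma=\sigma^{1/2}J_{AB}\,\sigma^{1/2}.$$
This is the output for the pure input $\kket{\sigma^{1/2}}$. Every output that Alice and Bob can share after one use is obtained from some $\cN_\sigma$ by a local operation. The two bounds named above are $Q_\Gamma=\log\Gamma$ and $Q_\Theta$, where
\begin{align*}
\Gamma(\cN)&=\max\{\tr JR:\ R\ge0,\ \pm R^{T_B}\le\sigma\ox\I,\ \sigma\text{ a state}\}\\
&=\min\{\|\tr_B(V+Y)\|:\ V,Y\ge0,\ (V-Y)^{T_B}\ge J\},\\
Q_\Theta(\cN)&=\log\min\{\|\tr_BS\|:\ -S\le J^{T_B}\le S\}.
\end{align*}

A \emph{test} is an operator $0\le W\le\I$. The optimal fidelities of PPTp distillation \cite{Rains} and of PPTp codes \cite{LM} of size $k$ are
$$F(\rho,k)=\max\{\tr\rho W:\ W\text{ a test},\ \|W^{T_B}\|\le1/k\},\qquad F(\cN,k)=\max_\sigma F(\cN_\sigma,k).$$
The PPT distillable entanglement $E_D(\rho)$ is the supremum of the rates $r$ with $F(\rho^{\ox n},2^{nr})\to1$. It does not increase under local operations and classical communication (LOCC). The capacity $\QP(\cN)$ is defined in the same way from $F(\cN^{\ox n},2^{nr})$, and
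$$\QP_p(\cN)=\sup_\cM\,[\QP(\cM\ox\cN)-\QP(\cM)].$$
We will use
\begin{equation}\label{eq:hash}
E_D(\rho)\ge F(\rho,k)\log k-2,
\end{equation}
which is essentially the two-outcome case of \cite[Theorem 1]{Lami}. To see it for $k\ge1$, let $W$ be optimal and $0<a<\tr\rho W$. Sum the operators $W^{\ox S}\ox(\I-W)^{\ox S^c}$ over the subsets $S$ of $m$ copies with $|S|\ge am$. This test accepts $\rho^{\ox m}$ with probability tending to one, and its partial transpose has norm at most $4^mk^{-am}$. Inequality \eqref{eq:hash}, together with repetition of a block input, gives
\begin{equation}\label{eq:block}
\QP(\cN)=\sup_{n,\sigma}\tfrac1nE_D\big((\cN^{\ox n})_\sigma\big).
\end{equation}

The logarithmic negativity is $E_N(\rho)=\log\|\rho^{T_B}\|_1$ \cite{VW}. For $0<\epsilon<1$ its smoothed version
$$E_N^\epsilon(\rho)=\min\{E_N(\xi):\ \xi\text{ a state},\ \tfrac12\|\xi-\rho\|_1\le\epsilon\}$$
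is the logarithm of an SDP. We define
\begin{equation}\label{eq:def}
\EN(\rho)=\lim_{n\to\infty}\tfrac1nE_N^\epsilon(\rho^{\ox n}),\qquad Q_\Delta(\cN)=\sup_\sigma\EN(\cN_\sigma).
\end{equation}

In this paper we first show that $\EN$ exists and does not depend on $\epsilon$. We then prove that $\QP_p=Q_\Delta$ for every channel, so $Q_\Delta(\cN)$ is the optimal replacement for $Q_\Gamma(\cN)$ in \eqref{eq:WD}. Finally we compare $Q_\Delta$ with other bounds. It is below $Q_\Gamma$ for erasure channels. It is above $Q_\Gamma$ for a qutrit channel, which disproves \eqref{eq:WD} as stated. The bound $\QP\le Q_\Gamma$ is not affected.

\section{Smoothed negativity and amplification}
In this section we show that a state with a modest overlap with $\rho^{\ox n}$ can be turned into an accurate approximation of $\rho^{\ox n}$ at a small cost in negativity. Approximating a product projector by a polynomial in order to amplify fidelity is an idea of Beigi and Tomamichel \cite{BT}. The map $\cR$ below is the adjoint of the random purification channel \cite{TWZ,GML}, and \eqref{eq:norm} is a postselection argument in the style of \cite{CKR}. Related amplification methods appear in \cite{GL,Cost}. We claim no priority for the independence of $\epsilon$, and we give a full proof because the map of Lemma~\ref{lem:amp} is needed again later.

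Let $\rho$ be a state on $H=A\ox B$ and $D=\dim H$. Let $\cS_n$ be the algebra of permutation-invariant operators on $H^{\ox n}$. It is closed under $T_B$, and its dimension is $p=p(n)\le(n+1)^{D^2}$.

\begin{proposition}\label{prop:aep}
The limit in \eqref{eq:def} exists and is the same for all $\epsilon\in(0,1)$. Moreover:
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there is $c>0$ such that, for all $s\ge1$, every state $\xi$ with $\mathsf f(\xi,\rho^{\ox s})\ge2^{-cs}$ satisfies $\EN(\rho)\le E_N(\xi)/s+\gamma$.
\item[(ii)] For every $r>\EN(\rho)$ there are $c>0$ and states $\xi_n$ with $\|\xi_n-\rho^{\ox n}\|_1\le2^{-cn}$ and $E_N(\xi_n)\le nr$ for all large $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:amp} below with $\gamma/2$, call its constant $c_0$, and put $c=\min\{c_0,\gamma\}/8$. Let $\mathsf f(\xi,\rho^{\ox s})\ge2^{-cs}$. For $n=ms+l$ with $0\le l<s$, the state $\zeta=\xi^{\ox m}\ox\rho^{\ox l}$ has $\mathsf f(\zeta,\rho^{\ox n})\ge2^{-cn}$. Put $a=\tr M\zeta$. Measuring $\{M,\I-M\}$ gives $2^{-cn}\le\sqrt a+2^{-c_0n/2}$, so $a\ge2^{-2cn-2}$ for large $n$. The duals of \eqref{eq:b} and \eqref{eq:c} give
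$$\|\cT^\dagger(\zeta)-a\rho^{\ox n}\|_1\le2^{-c_0n},\qquad \|\cT^\dagger(\zeta)^{T_B}\|_1\le2^{\gamma n/2}\|\zeta^{T_B}\|_1 .$$
Let $\xi_n$ be the normalization of $\cT^\dagger(\zeta)\ge0$. Its trace norm distance from $\rho^{\ox n}$ is at most $2^{1-c_0n}/a$, and $E_N(\xi_n)\le E_N(\zeta)+\gamma n/2+2cn+3$. Hence, for large $n$,
\begin{equation}\label{eq:boost}
\|\xi_n-\rho^{\ox n}\|_1\le2^{-cn},\qquad E_N(\xi_n)\le n\,(E_N(\xi)/s+\gamma).
\end{equation}
A minimizer for $E_N^\epsilon(\rho^{\ox s})$ has fidelity at least $1-\epsilon$, which exceeds $2^{-cs}$ for large $s$. Therefore
$$\limsup_n\tfrac1nE_N^{\epsilon'}(\rho^{\ox n})\le\liminf_s\tfrac1sE_N^{\epsilon}(\rho^{\ox s})+\gamma$$
for all $\epsilon,\epsilon'\in(0,1)$ and $\gamma>0$. This proves the first claim. Both (i) and (ii) now follow from \eqref{eq:boost}.
\end{proof}

\begin{lemma}\label{lem:amp}
For every $\gamma>0$ there is $c>0$ such that, for all large $n$, there are a test $M$ on $H^{\ox n}$ and a completely positive map $\cT$ on $\cL(H^{\ox n})$ satisfying, for all operators $W$,
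\begin{align}
\tr\rho^{\ox n}M&\ge1-2^{-cn},\label{eq:a}\\
\|\cT(W)-\tr(\rho^{\ox n}W)\,M\|&\le2^{-cn}\|W\|,\label{eq:b}\\
\|\cT(W)^{T_B}\|&\le2^{\gamma n}\|W^{T_B}\|.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Let $H'\cong H$. For a unit vector $\ket\phi\in H\ox H'$ write $\phi=\ket\phi\bra\phi$. The projector onto the symmetric subspace of $(H\ox H')^{\ox n}$ is $\Pi=p\int\phi^{\ox n}d\phi$. The map $X\mapsto\kket X$ identifies $\cS_n$ with this subspace, and $W\ox\I$ acts on it as left multiplication by $W\in\cS_n$. Thus $\|W\|=\|\Pi(W\ox\I)\Pi\|$. Inserting the integral for $\Pi$ twice gives
\begin{equation}\label{eq:norm}
\|W\|\le p^2\max_{\|X\|_1\le1}|\tr WX^{\ox n}|\qquad(W\in\cS_n).
\end{equation}
For unitaries $U$ on $H'$, the operators $U^{\ox n}$ span all right multiplications, by Schur--Weyl duality. Their commutant consists of the left multiplications. Hence
$$(\cR(Y)\ox\I)\Pi=\int U^{\dagger\ox n}\,\Pi Y\Pi\,U^{\ox n}\,dU$$
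defines a unital completely positive map $\cR$ with values in $\cS_n$. If $X=\tr_{H'}\ket x\bra y$, then
\begin{equation}\label{eq:R}
\tr\cR(Y)X^{\ox n}=\int(\bra yU^\dagger)^{\ox n}\,Y\,(U\ket x)^{\ox n}\,dU .
\end{equation}

Fix $0<\delta<1$. By Runge's theorem there is a polynomial $g$ with $g(0)=1$ and $|g|\le1/2$ on the arc $\{|t|=1,\ |t-1|\ge\delta\}$. Choose $b\ge2$ with $|g|\le b$ on the unit circle, and put $\ell=\lfloor\delta n/\log b\rfloor$. For $|t|=1$ the operator $v_{\phi,t}=\phi+t(\I-\phi)$ is unitary. With $dt$ the uniform probability measure on the circle, the mean value property gives
$$\phi^{\ox n}=\int g(t)^\ell\,v_{\phi,t}^{\ox n}\,dt .$$

Let $\Omega$ be the set of unit vectors within distance $\delta$ of a purification of $\rho$. For $\ket\phi\in\Omega$, choose measurably a nearest purification $\ket{\psi_\phi}$. Its inner product with $\ket\phi$ is positive. So a rotation $u_\phi$ in their common plane maps $\ket\phi$ to $\ket{\psi_\phi}$ and has $\|u_\phi-\I\|\le\delta$. Define
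$$K_\phi=\int_{|t-1|<\delta}g(t)^\ell\,(u_\phi v_{\phi,t})^{\ox n}\,dt .$$
Then $\|K_\phi-(\ket{\psi_\phi}\bra\phi)^{\ox n}\|\le2^{-\ell}$. Put
$$\cT(W)=\cR\Big(p\int_\Omega K_\phi^\dagger(W\ox\I)K_\phi\,d\phi\Big),\qquad M=\cR\Big(p\int_\Omega\phi^{\ox n}d\phi\Big).$$
The map $\cT$ is completely positive and $0\le M\le\cR(\Pi)=\I$. A vector outside $\Omega$ has overlap at most $1-\delta^2/2$ with every purification of $\rho$. So \eqref{eq:R} gives $\tr\rho^{\ox n}(\I-M)\le p(1-\delta^2/2)^{2n}$. The left side of \eqref{eq:b} is at most $3p\,2^{-\ell}\|W\|$.

For \eqref{eq:c}, note that $T_B$ preserves $\|\cdot\|_2$ and hence changes the trace norm on $H$ by a factor of at most $\sqrt D$. Let $\|X^{T_B}\|_1\le1$ and write $X=\tr_{H'}\ket x\bra y$ with $\|x\|\,\|y\|=\|X\|_1\le\sqrt D$. By \eqref{eq:R}, $\tr\cT(W)X^{\ox n}$ is an integral, of total absolute weight at most $p\,b^{2\ell}\le p\,2^{2\delta n}$, of terms $\tr WX'^{\ox n}$ with
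$$X'=\tr_{H'}\big(vU\ket x\bra yU^\dagger v'^\dagger\big).$$
Here $v$ and $v'$ are unitaries within $2\delta$ of $\I$. Since $U$ acts on $H'$, we have $\|X'-X\|_1\le4\delta\sqrt D$. Hence $\|X'^{T_B}\|_1\le1+4\delta D$ and $|\tr WX'^{\ox n}|\le(1+4\delta D)^n\|W^{T_B}\|$. Applying \eqref{eq:norm} to $\cT(W)^{T_B}\in\cS_n$ gives
$$\|\cT(W)^{T_B}\|\le p^3\,2^{2\delta n}(1+4\delta D)^n\|W^{T_B}\|.$$
It remains to choose $\delta$ small, and then $c$ small.
\end{proof}

\section{A general formula for the potential capacity}
We now identify the optimal constant in \eqref{eq:WD}. Although helpers may have any dimension and inputs may be entangled across many uses, only the input to one use of $\cN$ enters the answer.

\begin{theorem}\label{thm:main}
For all quantum channels $\cM$ and $\cN$,
$$\QP(\cM\ox\cN)\le\QP(\cM)+Q_\Delta(\cN),$$
and for no channel $\cN$ can $Q_\Delta(\cN)$ be replaced by a smaller constant. That is,
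$$\QP_p(\cN)=Q_\Delta(\cN)=\sup_\sigma\lim_{n\to\infty}\tfrac1nE_N^\epsilon(\cN_\sigma^{\ox n})\qquad(0<\epsilon<1).$$
\end{theorem}
\begin{proof}
Take any pure input to $(\cM\ox\cN)^{\ox n}$ and apply $\cM^{\ox n}$ first. By \eqref{eq:block} the resulting state has $E_D\le n\QP(\cM)$. Now apply the $n$ copies of $\cN$ one at a time. By Lemma~\ref{lem:upper} below, each raises $E_D$ by at most $Q_\Delta(\cN)$. Using \eqref{eq:block} again proves the inequality.

For optimality we attach a channel $\cM_\tau$ to each bipartite state $\tau$, as in \cite{BDSW}. It performs a Bell measurement on its input and Alice's part of $\tau$, and it outputs Bob's part of $\tau$ together with the outcome. Each use can be simulated by LOCC from one copy of $\tau$, so $\QP(\cM_\tau)\le E_D(\tau)$ by \eqref{eq:block}. Conversely, suppose Alice sends half of a maximally entangled state through $\cM_\tau$ and Bob announces the outcome. Then Alice can correct her half so that they share $\tau$.

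Fix $\sigma$ and $\gamma>0$, put $\rho=\cN_\sigma$, and take $n$ and $\tau$ from Lemma~\ref{lem:lower} below. Adding the copies of $\cN$ one at a time, we get
\begin{align*}
n\,\QP_p(\cN)&\ge\QP(\cM_\tau\ox\cN^{\ox n})-\QP(\cM_\tau)\\
&\ge E_D(\rho^{\ox n}\ox\tau)-E_D(\tau)\ \ge\ n\,(\EN(\rho)-4\gamma).
\end{align*}
Since $\sigma$ and $\gamma$ are arbitrary, $\QP_p(\cN)\ge Q_\Delta(\cN)$.
\end{proof}

The first lemma is an amortization inequality, of the kind proved for the max-Rains information in \cite{BW} and for the regularized Rains bound of Gaussian channels in \cite{BPG}.

\begin{lemma}\label{lem:upper}
Let $\omega$ be a state of Alice's systems $RA'$ and Bob's system $B'$. Then $E_D(\cN(\omega))\le E_D(\omega)+Q_\Delta(\cN)$.
\end{lemma}
\begin{proof}
Put $\sigma=\omega_{A'}^{\mathsf T}$, $S=\sigma^{\ox n}$ and $\rho=\cN_\sigma$. Fix $r>\EN(\rho)$ and take $c$ and $\xi_n$ from Proposition~\ref{prop:aep}(ii). The positive operator
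$$Y=2^{cn}\tr_B|\xi_n-\rho^{\ox n}|+2^{-nr}\tr_B|\xi_n^{T_B}|$$
has trace at most $2$. Let $\cP$ be the pinching onto the $v\le(n+1)^{\dim A}$ eigenspaces of $S$, so that $Y\le v\cP(Y)$. Let $P$ project onto the positive eigenvalues of $nS-\cP(Y)$. Then $P$ commutes with $S$, lies in its support, and satisfies
$$PYP\le vnS,\qquad\tr S(\I-P)\le2/n .$$

Let $\cK$ be the completely positive map with Choi matrix $S^{-1/2}P\xi_nPS^{-1/2}$. Since $\tr_B\xi_n\le S+2^{-cn}Y$, we have $\cK^\dagger(\I)\le\beta\I$ with $\beta=1+vn2^{-cn}\to1$. Splitting $\xi_n^{T_B}$ into positive and negative parts gives $T_B\circ\cK=\cK_+-\cK_-$, where $\cK_\pm$ are completely positive and $(\cK_++\cK_-)^\dagger(\I)\le vn2^{nr}\I$.

On the input $\kket{S^{1/2}}$ the map $\cK$ outputs $P\xi_nP$. By the gentle measurement lemma this is within $o(1)$ of $\rho^{\ox n}$ in trace norm. The state $\omega^{\ox n}$ is obtained from that input by a channel on the reference, so
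$$\|\cK(\omega^{\ox n})-\cN(\omega)^{\ox n}\|_1\to0 .$$
If $W$ is a test for $\cN(\omega)^{\ox n}$, then $W'=\cK^\dagger(W)/\beta$ is a test for $\omega^{\ox n}$ with the same acceptance probability up to $o(1)$. Also
$$\|W'^{T_{B'}}\|\le\|(\cK_+-\cK_-)^\dagger(W^{T_{BB'}})\|\le vn2^{nr}\|W^{T_{BB'}}\|.$$
Hence $E_D(\omega)\ge E_D(\cN(\omega))-r$.
\end{proof}

The second lemma constructs the helper. We arrange that tests on the helper behave, under partial transposition, like states on copies of $\rho$. Good distillation from the helper alone would then give an approximation of many copies of $\rho$ with small negativity.

\begin{lemma}\label{lem:lower}
For every bipartite state $\rho$, every $\gamma>0$ and all large $n$, there are a state $\tau$ and a number $L$ such that
$$E_D(\rho^{\ox n}\ox\tau)\ge\log L-2\gamma n,\qquad E_D(\tau)\le\log L-n\EN(\rho)+2\gamma n .$$
\end{lemma}
\begin{proof}
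We keep the notation of Section II and assume $D\ge2$. Write $H^{\ox n}=\bigoplus_\lambda C_\lambda\ox P_\lambda$, where $\cS_n$ acts irreducibly on $C_\lambda$. Put $C=\bigoplus_\lambda C_\lambda$ and $\cA=\bigoplus_\lambda\cL(C_\lambda)$, so that $\dim C\le\dim\cA=p$. For $X\in\cA$ define
$$\iota(X)=\bigoplus_\lambda X_\lambda\ox\I,\qquad\jmath(X)=\bigoplus_\lambda X_\lambda\ox\frac{\I}{\dim P_\lambda}.$$
Then $\iota$ is a $*$-isomorphism onto $\cS_n$, $\jmath$ is a channel, and $\tr\iota(X)\jmath(Y)=\tr XY$. Write $\rho^{\ox n}=\jmath(\varrho)$. Let $\mu=\|\varrho\|\ge1/p$, and let $\pi\in\cA$ be a rank-one projector with $\varrho\pi=\mu\pi$.

\emph{The helper.} On the Hermitian part of $\cA$ consider the norm $\nu(X)=\|\iota(X)^{T_B}\|$. Its dual norm is $\|\jmath(X)^{T_B}\|_1$, because $\cS_n$ is a $*$-algebra closed under $T_B$. By John's theorem \cite{John} there is a Euclidean norm with $|X|\le\nu(X)\le\sqrt p\,|X|$. Choose a Hermitian basis $Z_1,\dots,Z_p$ that is orthonormal for the trace inner product and orthogonal for $|\cdot|$. With $\nu_j=\nu(Z_j)$,
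\begin{equation}\label{eq:john}
\|\jmath(Z_j)^{T_B}\|_1\le1/|Z_j|\le\sqrt p/\nu_j .
\end{equation}
Since $1\le\|\iota(Z_j)\|_2\le D^{n/2}$, we have $D^{-n/2}\le\nu_j\le D^{n/2}$.

Apply Lemma~\ref{lem:pt} below to the operators $Z_j^{\mathsf T}$, with $w_j=\lceil D^{n/2}\nu_j\rceil$ and $q=2pD^{2n}+1$. Put $\cG(X)=\cF(X^{\mathsf T})$ and $L=q^3D^{n/2}$. Then $\log L=O(n)$ and
\begin{equation}\label{eq:G}
\|\cG(Z_j)^{T_B}\|\le\frac1{L\nu_j},\qquad\|\cG(Z_j)^{T_B}\|_1\le4d_EL\nu_j .
\end{equation}
By \eqref{eq:pair}, $\|\cG(\I_C)\|\le2$ and $\tr\cG(\I_C)\le2pd_E$. Put $t=\tr\cG(\pi)$ and $\tau=\cG(\pi)/t$. Again by \eqref{eq:pair}, $(1-1/q)d_E\le\tr\cG(\pi)^2\le(1+1/q)t$, so
$$d_E/2\le t\le(1+1/q)d_E .$$

\emph{Joint distillation.} Take $\cT$, $M$ and $c$ from Lemma~\ref{lem:amp} and put
$$W=\sum_j\cT(\iota(Z_j))\ox\cG(Z_j).$$
This is the image of $\sum_jZ_j\ox Z_j^{\mathsf T}=\sum_\lambda\kket{\I_{C_\lambda}}\bbra{\I_{C_\lambda}}$ under a completely positive map, so $W\ge0$. By \eqref{eq:c} and \eqref{eq:G}, $\|W^{T_B}\|\le p\,2^{\gamma n}/L$. Since $\sum_j\tr(\varrho Z_j)Z_j=\varrho$ and $\|\cG(Z_j)\|\le2$, inequality \eqref{eq:b} gives
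$$\|W-M\ox\cG(\varrho)\|\le2p\,2^{-cn}.$$
By \eqref{eq:a} and \eqref{eq:pair}, the operator $M\ox\cG(\varrho)$ has norm at most $\mu+1/q$. Its expectation in $\rho^{\ox n}\ox\tau$ is at least $(1-2^{-cn})(\mu-1/q)/(1+1/q)$. All error terms are exponentially small, while $\mu\ge1/p$. So $\|W\|\ge1/(2p)$ for large $n$, and the test $W/\|W\|$ accepts $\rho^{\ox n}\ox\tau$ with probability $1-o(1)$. Now \eqref{eq:hash} with $k=L2^{-\gamma n}/(2p^2)$ gives
$$E_D(\rho^{\ox n}\ox\tau)\ge\log L-\gamma n-o(n).$$

\emph{The helper alone.} Let $r<E_D(\tau)$. For large $m$ there is a test $W_m$ with $\tr W_m\tau^{\ox m}\ge1/2$ and $\|W_m^{T_B}\|\le2^{-mr}$. Define $Y\in\cA^{\ox m}$ by
$$\tr YX=t^{-m}\tr W_m\,\cG^{\ox m}(X)\qquad(X\in\cA^{\ox m}).$$
The map $\cG^{\ox m}$ is a full transpose followed by a completely positive map. Hence $Y\ge0$, and
$$\tfrac12\le\tr Y\pi^{\ox m}\le\tr Y\le(4p)^m .$$
By \eqref{eq:G}, the coefficient of $Z_{j_1}\ox\dots\ox Z_{j_m}$ in $Y$ has modulus at most $2^{-mr}\prod_i8L\nu_{j_i}$. Summing over the $p^m$ terms and using \eqref{eq:john}, we find that the state $\xi=\jmath^{\ox m}(Y)/\tr Y$ satisfies
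$$E_N(\xi)\le m\big(\log(8Lp^{3/2})-r\big)+1 .$$
Monotonicity of the fidelity under $\jmath^{\ox m}$ and $\varrho\ge\pi/p$ give
$$\mathsf f(\xi,\rho^{\ox nm})^2\ge\frac{\tr Y\varrho^{\ox m}}{\tr Y}\ge(8p^2)^{-m}.$$
As $p$ is polynomial in $n$, Proposition~\ref{prop:aep}(i) applies with $s=nm$ once $n$ is large, whatever the value of $m$. It gives $n\EN(\rho)\le E_N(\xi)/m+\gamma n$. Letting $m\to\infty$ and $r\to E_D(\tau)$,
$$E_D(\tau)\le\log L-n\EN(\rho)+\gamma n+\log(8p^{3/2}).\qedhere$$
\end{proof}

The last lemma says that the size of the partial transpose can be prescribed freely along any orthonormal basis. Its proof uses Vaidman's scheme of repeated teleportation \cite{Vaidman}. The labels that appear in it play the role of the key of a private state \cite{HHHO}.

\begin{lemma}\label{lem:pt}
Let $Z_1,\dots,Z_p$ be Hermitian operators on $C$ with $\tr Z_iZ_j=\delta_{ij}$, and let $w_1,\dots,w_p$ be positive integers. Let $q\ge\max\{3,\dim C,\sum_jw_j^2\}$ be an odd integer. Then there are spaces $A$ and $B$, an integer $d_E$, and a completely positive map $\cF:\cL(C)\to\cL(A\ox B)$ such that
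\begin{equation}\label{eq:pt}
\|\cF(Z_j)^{T_B}\|\le\frac1{q^3w_j},\qquad\|\cF(Z_j)^{T_B}\|_1\le2d_E\,q^3w_j,
\end{equation}
and such that, for all states $X$ and $Y$ on $C$,
\begin{equation}\label{eq:pair}
\|\cF(X)\|\le\|X\|+\tfrac1q,\qquad\tr\cF(X)\le(1+\tfrac1q)d_E,\qquad\tr\cF(X)\cF(Y)\ge(\tr XY-\tfrac1q)d_E .
\end{equation}
\end{lemma}
\begin{proof}
By padding with zeros we may assume $C=\mathbb C^q$. For operators $K,K':C\ox E\to A\ox B$ we have
\begin{equation}\label{eq:vec}
\kket{K(Z\ox\I_E)K'^\dagger}=(K\ox\overline{K'})\,\kket Z_{C\bar C}\kket\I_{E\bar E},
\end{equation}
where $\bar C,\bar E,\bar A,\bar B$ are second copies of the spaces. The singular values of $(K(Z\ox\I_E)K'^\dagger)^{T_B}$ are the Schmidt coefficients of this vector across $A\bar B:\bar AB$.

We read \eqref{eq:vec} as an experiment in which a first player applies $K$ and a second applies $\overline{K'}$. Call $A\bar B$ the first player's side of the cut and $\bar AB$ the second player's side. A register that a player assigns to $A$ stays on that player's side. A register assigned to $B$ goes to the other side.

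Each $q$-dimensional factor of $E$ gives the players a \emph{link}, the unnormalized vector $\sum_i\ket{ii}$. A player teleports a register through an unused link by a Bell measurement. Each outcome, or \emph{key}, moves the register to the far end and multiplies it by $q^{-1/2}$ times a Weyl operator. A double link carries two registers and has $q^4$ keys, one of which is trivial.

Put $N=q^5$, and choose $\ell$ so that $\eta=(1-q^{-4})^\ell\le1/(2q^2N)$. Since $\sum_jw_j^2\le q$, there is a unitary $U$ on $\mathbb C^q\ox\mathbb C^q$ that maps each $\kket{Z_j}$ to a maximally entangled unit vector of Schmidt rank $w_j^2$.

\emph{Step 1: a subroutine.} There are two roles, leader and assistant, and each has one input register. The subroutine is designed for the following situation. The leader is the first player, each player has teleported its half of $\kket Z$ to the other, and the inputs are the registers received. Let $k$ be the leader's key from that teleportation.

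The subroutine uses one single link. It also uses a forward and a return double link for each string of possible keys $\alpha=(k,a_1,\dots,a_{i-1})$ with $1\le i\le\ell$.
\begin{itemize}
\item The assistant teleports its input through the single link. Then, for every $\alpha$ in order of length, it applies a unitary $G_\alpha$ to its end of forward link $\alpha$ and teleports that end through return link $\alpha$.
\item The leader's \emph{working pair} initially consists of its input and its end of the single link. In round $i$ it teleports the working pair through forward link $\alpha=(k,a_1,\dots,a_{i-1})$ and obtains the key $a_i$. Its end of return link $\alpha$ becomes the new working pair. After round $\ell$ it assigns the second register of the working pair to $B$.
\end{itemize}
The two players' operations commute, so we may order them by rounds. Before round $i$ the working pair is a multiple of $S_\alpha\kket Z$. The unitary $S_\alpha$ is determined by $\alpha$ and the assistant's own earlier keys. The assistant takes $G_\alpha=US_\alpha^{-1}$ if none of $a_1,\dots,a_{i-1}$ is trivial, and $G_\alpha=\I$ otherwise.

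Say that the leader \emph{succeeds} if some $a_i$ is trivial. In that case the final working pair is a multiple of $U\kket Z$, up to Weyl operators on its two registers. The leader fails for a fraction $\eta$ of its outcomes.

\emph{Step 2: the map.} The players must follow the same instructions up to complex conjugation, so we assign the roles by labels $r\in\mathbb Z_N$. Say that $r$ \emph{leads} $t$ if $r-t\in\{1,\dots,(N-1)/2\}$. The space $E$, of dimension $d_E$, consists of:
\begin{itemize}
\item a link $P_t$ for each label $t$;
\item a link $O_t$ of dimension $h=q^{2\ell+(N+5)/2}$ for each label $t$;
\item a separate set $E_{\{r,t\}}$ of links for the subroutine, for each pair of distinct labels.
\end{itemize}

\emph{Procedure $r$} acts on $C\ox E$ as follows. Teleport $C$ through $P_r$. For each $t\ne r$, run the subroutine on $E_{\{r,t\}}$ with the end of $P_t$ as input. Act as leader if $r$ leads $t$, and otherwise perform the complex conjugate of the assistant's operations. Assign $O_r$ to $B$, and assign all remaining unmeasured registers to $A$.

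Let $K_{r,o}$ be the Kraus operator for the list of keys $o$. The output dimensions do not depend on $r$ or $o$, so we identify the output spaces locally. The procedure consists of unitaries and complete rank-one measurements. Therefore $\sum_o\ket o\ox K_{r,o}$ is unitary, and $K_{r,o}K_{r,o'}^\dagger=\delta_{oo'}\I$.

Call $o$ \emph{good} if all leader runs succeed. Give a copy of $r$ and of $o$ to both $A$ and $B$, and put
$$V_r=\sum_{o\text{ good}}\ket{o,o}\ox K_{r,o},\qquad V=\frac1{\sqrt N}\sum_r\ket{r,r}\ox V_r,$$
$$\cF(X)=V(X\ox\I_E)V^\dagger+\frac1N\sum_r\ket{r,r}\bra{r,r}\ox V_r\big((q\tr(X)\I-X)\ox\I_E\big)V_r^\dagger .$$
The map $X\mapsto q\tr(X)\I-X$ has Choi matrix $q\I-\kket\I\bbra\I\ge0$. So both terms of $\cF$ are completely positive.

The operators $V_r$ and $V$ are contractions. For a state $X$, the second term has norm at most $q/N$ and trace at most $q^2d_E/N$. This gives the first two inequalities of \eqref{eq:pair}. At most a fraction $N\eta$ of the lists are not good, so $\|\I-V^\dagger V\|_1\le N\eta\,qd_E\le d_E/(2q)$. Keeping only the first term of $\cF$,
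$$\tr\cF(X)\cF(Y)\ge\tr\big[(X\ox\I)V^\dagger V(Y\ox\I)V^\dagger V\big]\ge d_E\tr XY-2\|\I-V^\dagger V\|_1 .$$
This gives the third inequality.

\emph{Step 3: the partial transpose.} We have $\cF(Z_j)=N^{-1}\sum_{r,r'}\ket{r,r}\bra{r',r'}\ox H_{rr'}$, where
$$H_{rr'}=V_r(Z_j\ox\I_E)V_{r'}^\dagger\quad(r\ne r'),\qquad H_{rr}=q\tr(Z_j)\,V_rV_r^\dagger .$$
The partial transpose turns $\ket{r,r}\bra{r',r'}$ into $\ket{r,r'}\bra{r',r}$. These operators have mutually orthogonal ranges and mutually orthogonal supports. So the singular values of $N\cF(Z_j)^{T_B}$ are those of all the $H_{rr'}^{T_B}$ taken together. The same argument applies to the lists $o,o'$ inside each $H_{rr'}$.

The projector $V_rV_r^\dagger=\sum_{o\text{ good}}\ket{o,o}\bra{o,o}\ox\I$ is invariant under $T_B$ and has trace at most $qd_E$. Since $|\tr Z_j|\le\sqrt q$,
\begin{equation}\label{eq:diag}
\|H_{rr}^{T_B}\|\le q^{3/2}\le q^2/w_j,\qquad\|H_{rr}^{T_B}\|_1\le q^{5/2}d_E .
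\end{equation}

Now let $r\ne r'$. As $H_{r'r}=H_{rr'}^\dagger$, we may assume that $r$ leads $r'$. Fix good lists $o,o'$ and consider \eqref{eq:vec} for $K_{r,o}$ and $K_{r',o'}$. The players exchange the halves of $\kket{Z_j}$ through $P_r$ and $P_{r'}$. They then run the subroutine together on $E_{\{r,r'\}}$, exactly in the situation of Step 1. Every other run is performed by one player alone, while the other leaves those links untouched. In particular, no link is used for two teleportations.

Up to unitaries on each side of the cut, the resulting vector is a scalar times the tensor product of $U\kket{Z_j}$ with leftover links. A leftover link that crosses the cut has all its Schmidt coefficients equal to $1$. A leftover link with both ends on one side contributes its norm, which is $\sqrt q$ for a single link. Untouched links assigned to $A$ by both players cross the cut. The other contributions are as follows.
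\begin{itemize}
\item The first exchange teleports two registers, and the joint run teleports a further $4\ell+1$ registers along the leader's path. This gives $q^{-1}q^{-2\ell-1/2}$.
\item When an assistant teleports its end of a forward link that no leader has used, both ends come to lie on one side. This gives $q^{-1}\cdot q=1$.
\item An assistant running alone also teleports its input, which gives $q^{-1/2}$. There are $N-2$ such runs.
\item A leader running alone teleports $2\ell$ registers. One is its input. Each of the other $2\ell-1$ joins the far end of its own link. The final assignment to $B$ puts one more link on one side. This gives $q^{-\ell}\cdot q^{\ell}=1$.
\item For $t\ne r,r'$, each end of $P_t$ is teleported to the opposite player, so this link still crosses the cut.
\item Each of $O_r$ and $O_{r'}$ lies on one side. Together they give $h$.
\end{itemize}
The product is $h\,q^{-1-2\ell-(N-1)/2}=q^2$. The Schmidt coefficients of $U\kket{Z_j}$ equal $1/w_j$. Hence every nonzero singular value of $H_{rr'}^{T_B}$ equals $q^2/w_j$. Since $\|H_{rr'}\|_2^2\le d_E$,
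\begin{equation}\label{eq:off}
\|H_{rr'}^{T_B}\|\le q^2/w_j,\qquad\|H_{rr'}^{T_B}\|_1\le d_Ew_j/q^2 .
\end{equation}
By \eqref{eq:diag} and \eqref{eq:off}, $\|\cF(Z_j)^{T_B}\|\le q^2/(Nw_j)$ and $\|\cF(Z_j)^{T_B}\|_1\le Nd_Ew_j/q^2+q^{5/2}d_E$. With $N=q^5$, this proves \eqref{eq:pt}.
\end{proof}

\begin{corollary}\label{cor:add}
A channel $\cN$ satisfies $\QP(\cM\ox\cN)=\QP(\cM)+\QP(\cN)$ for all $\cM$ if and only if $\QP(\cN)=Q_\Delta(\cN)$. For every bipartite state $\rho$,
$$\sup_\tau\,[E_D(\rho\ox\tau)-E_D(\tau)]=\EN(\rho).$$
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, since $\QP$ is superadditive. In the second, ``$\ge$'' follows from Lemma~\ref{lem:lower} by adding the copies of $\rho$ one at a time. For ``$\le$'', every output of $\cM_\rho$ is obtained from $\rho$ by LOCC, which increases neither $E_N$ nor the trace distance. So $Q_\Delta(\cM_\rho)\le\EN(\rho)$. Now apply Lemma~\ref{lem:upper} to $\cM_\rho$ and $\omega=\Phi\ox\tau$, where $\Phi$ is a maximally entangled state held by Alice.
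\end{proof}

\section{Comparison with other bounds}
The formula for $Q_\Delta$ involves a limit, but it has simple single-letter bounds. For positive numbers $x=(x_1,\dots,x_l)$ consider the SDP
\begin{align*}
Q_x(\cN)=\min\ \mu\quad\text{s.t.}\quad&J=\textstyle\sum_iJ_i,\quad J_i\ge0,\quad-S_i\le J_i^{T_B}\le S_i,\\
&\textstyle\sum_i\tr_B\big[(\log x_i)J_i+(\log\mathrm e)(S_i/x_i-J_i)\big]\le\mu\I_A .
\end{align*}
Part (ii) below is the tempered negativity argument of Lami and Regula \cite{LR}.

\begin{proposition}\label{prop:bounds}
Let $\cN$ be a channel and $\rho$ a bipartite state.
\begin{enumerate}
\item[(i)] $Q_\Delta(\cN)\le Q_x(\cN)$ for every $x$, and $Q_\Delta(\cN)\le Q_\Theta(\cN)$.
\item[(ii)] If $X=X^\dagger$, $\|X^{T_B}\|\le1$ and $\tr\rho X=\|X\|$, then $\EN(\rho)\ge\log\|X\|$.
\item[(iii)] If $X>0$ and $\|X^{T_B}\|\le1$, then $\EN(\rho)\ge\tr\rho\log X$.
\end{enumerate}
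\end{proposition}
\begin{proof}
For a mixture $\rho=\sum_ip_i\rho_i$, keeping only the typical sequences in $\rho^{\ox n}$ gives $\EN(\rho)\le\sum_ip_iE_N(\rho_i)$. Apply this to $\cN_\sigma=\sum_i\sigma^{1/2}J_i\sigma^{1/2}$. Here $p_i=\tr\sigma J_i$ and $p_i\|\rho_i^{T_B}\|_1\le\tr\sigma S_i$. The inequality $\log y\le\log x_i+(\log\mathrm e)(y/x_i-1)$ now gives $\EN(\cN_\sigma)\le\mu$. The single value $x_1=2^{Q_\Theta(\cN)}$ gives $Q_x\le Q_\Theta$.

For (ii) and (iii), let $\frac12\|\xi-\rho^{\ox n}\|_1\le\frac14$ and use $\|\xi^{T_B}\|_1\ge\tr\xi X^{\ox n}$. In case (ii) the right side is at least $\|X\|^n/2$. In case (iii), measure $\log X$ on each copy. By the law of large numbers, the right side is at least $2^{n\tr\rho\log X-o(n)}$.
\end{proof}

\begin{theorem}\label{thm:compare}
Neither of $\QP_p$ and $Q_\Gamma$ bounds the other.
\begin{enumerate}
\item[(i)] The erasure channel with input dimension $d\ge2$ and erasure probability $0<u<1$ has $\QP_p=(1-u)\log d<Q_\Gamma$.
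\item[(ii)] The qutrit channel $\cN(\rho)=\frac32\operatorname{diag}(\rho)-\frac12\rho$ of \cite{LRc} has $Q=\QP=Q_\Gamma=\log\frac32$ and $\QP_p=1$.
\item[(iii)] For infinitely many $d$ there is a channel on $\mathbb C^d$ with $\QP\le Q_\Gamma\le1$ and $\QP_p\ge\frac12\log(d-1)$.
\end{enumerate}
In particular, \eqref{eq:WD} does not hold for all channels, and neither $\QP$ nor $E_D$ is additive.
\end{theorem}
\begin{proof}
We use $\QP_p=Q_\Delta$ and the bound $Q\le\QP\le Q_\Gamma$ \cite{WFD}. Let $P=\sum_i\ket{ii}\bra{ii}$, and let $\mathbb F$ be the swap operator.

(i) Take $x=(d,1)$, let $J_1$ and $J_2$ be the unerased and erased parts of $J$, and put $S_i=|J_i^{T_B}|$. This gives $Q_\Delta\le(1-u)\log d$. That rate is achieved if Alice sends halves of maximally entangled states and Bob announces the erasures. Let $\ket e$ be the erasure flag. The feasible point $R=(\kket\I\bbra\I+\I\ox\ket e\bra e)/d$, $\sigma=\I/d$ gives $Q_\Gamma\ge\log((1-u)d+u)$. This exceeds $(1-u)\log d$ by strict concavity.

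(ii) Here $J=\frac32P-\frac12\kket\I\bbra\I\le\frac32P$. The choice $V=\frac32P$, $Y=0$ gives $Q_\Gamma\le\log\frac32$. This equals the coherent information of $J/3$. The operator $X=2P-\kket\I\bbra\I$ has $\tr XJ/3=\|X\|=2$ and $\|X^{T_B}\|=\|2P-\mathbb F\|=1$. So $Q_\Delta\ge1$ by Proposition~\ref{prop:bounds}(ii). Finally, $S=|J^{T_B}|=(\I+P)/2$ gives $Q_\Delta\le Q_\Theta\le1$.

(iii) Let $d-1$ be a prime congruent to $1$ modulo $4$. Paley's construction \cite{Paley} gives a symmetric $d\times d$ matrix $K$ with zero diagonal, all other entries $\pm1$, and $K^2=(d-1)\I$. Put $X=\sum_{ij}K_{ij}\ket{ii}\bra{jj}$. Then $J=P+X/\sqrt{d-1}$ is the Choi matrix of a channel. As $J\le2P$, we have $Q_\Gamma\le1$. Also $\|X^{T_B}\|=1$ and $\tr XJ/d=\|X\|=\sqrt{d-1}$, so Proposition~\ref{prop:bounds}(ii) applies.

The last statement follows from (ii) and Corollary~\ref{cor:add}, applied to $\cN$ and to the state $J/3$. For the latter, $E_D(J/3)\le\log\frac32$ by \eqref{eq:block}, while $\EN(J/3)\ge1$.
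\end{proof}

\begin{remark}
The step that fails in \cite{WD} is in the proof of Lemma 6 there. With $S_i=(V_i-Y_i)^{T_B}$, that proof has $J_1\le X_1+S_1$ and $J_2\le S_2$, and it needs $J_1\ox J_2\le X_1\ox J_2+S_1\ox S_2$. This follows if $S_1\ge0$, but the dual SDP does not impose that condition. It also follows if $S_2=J_2$, which yields the valid constant $Q_\Theta$. By Theorem~\ref{thm:compare}, the Rains information and its R\'enyi variants, being at most $Q_\Gamma$, cannot serve as the constant in \eqref{eq:WD} either.
\end{remark}

\begin{example}
Consider the qubit depolarizing channel whose Choi state $\rho$ has weight $f\in(\frac12,1)$ on the Bell state $\Phi$. Barber and Pirandola \cite[Corollary 1]{BP} proved that $\QP<1-h_2(f)$, where $h_2$ is the binary entropy. The operator $X=2f\Phi+2(1-f)(\I-\Phi)$ used in their paper has $\|X^{T_B}\|=1$ and $\tr\rho\log X=1-h_2(f)$. Proposition~\ref{prop:bounds}(iii) and Theorem~\ref{thm:main} give $\QP_p\ge1-h_2(f)$. So each of these channels violates additivity with a suitable partner.
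\end{example}

\section{Conclusions}
We have shown that the potential PPTp assisted quantum capacity of every finite-dimensional channel equals $Q_\Delta$. This gives the optimal form of the Wang--Duan inequality and an operational meaning to the smoothed logarithmic negativity. It also characterizes the channels and states that are additive with every partner. The bound $Q_\Gamma$ remains valid for $Q$ and $\QP$, and we do not claim a tighter bound on those two capacities. For the potential capacity it has to be replaced by $Q_\Delta$, or by a relaxation such as the SDP $Q_x$.

Our formula is single-letter in the input but still contains a limit, and we have no bound on its speed of convergence. It remains open whether $Q_\Delta$ can be computed efficiently, and whether $\EN$ equals the PPT entanglement cost. The helpers built here are very large, so it would also be useful to find a low-dimensional pair of channels that violates additivity.

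\end{document}
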